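\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[]{Learning Gaussian Directed Acyclic Graphs from Near-Linearly Many Covariance Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Causal discovery algorithms for Gaussian data read the whole covariance matrix, whose size is quadratic in the number $n$ of variables. It is known that far fewer entries suffice for undirected models of bounded treewidth. In this paper, we determine how many suffice for directed acyclic graphs of bounded degree and arbitrary treewidth. Specifically, we assume that the parameters are generic and that the $k$ exogenous variables are given. We show that $kn+O(n\log^4 n)$ adaptively chosen entries then suffice to compute the remaining entries and the Markov equivalence class in polynomial time. We also show that $\Omega(kn)$ entries are necessary, and that $\Omega(n^2)$ are necessary without genericity or without the degree bound. Finally, we show that the exogenous variables may be replaced by a list of candidates, and that no such list is needed when the error variances are equal.
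\end{abstract}

\section{Motivation}\label{sec:motivation}

Linear structural equation models over directed acyclic graphs (DAGs) are a standard setting for causal discovery. The usual learning algorithms are based on independence tests \citep{Spirtes2000}, on scores \citep{Chickering2002}, or on conditional variances \citep{Ghoshal2018,Chen2019}. All of them consult the covariance of every pair of variables. However, a DAG of bounded degree over $n$ variables has only $O(n)$ parameters. When $n$ is large, or when each covariance requires a separate joint measurement, one would like to obtain only about that many covariances.

\citet{Lugosi2021} formalize this goal through an oracle that returns one entry of the covariance matrix $\Sigma$ per query. They learn connected undirected graphs of bounded degree and bounded treewidth with $O(n\log^5 n)$ queries, provided that $\Sigma$ is generic in the undirected model. Subsequent works use the same oracle to test properties of undirected graphs \citep{Devroye2024,Burova2026}. These results do not apply to DAGs with v-structures. For instance, let a stimulus $R$ activate two proteins $A$ and $B$, which jointly regulate a gene $C$, as in Figure \ref{fig:example} (a). The non-zero entries of $\Sigma^{-1}$ form the graph in Figure \ref{fig:example} (b). In a generic model for the latter graph, $A$ and $B$ are dependent given $R$, whereas in our model they are independent. So, the independences that reveal causal directions are themselves violations of undirected genericity. As far as we know, no subquadratic query bound has been proven for DAGs of bounded degree and unrestricted treewidth, even when there is a single exogenous variable and it is known.

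\begin{figure}[t]
\begin{center}
\begin{tabular}{|c|c|}
\hline
\begin{tikzpicture}[inner sep=1mm]
\node at (1,0) (R) {$R$};
\node at (0,-1) (A) {$A$};
\node at (2,-1) (B) {$B$};
\node at (1,-2) (C) {$C$};
\path[->] (R) edge (A) (R) edge (B) (A) edge (C) (B) edge (C);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (1,0) (R) {$R$};
\node at (0,-1) (A) {$A$};
\node at (2,-1) (B) {$B$};
\node at (1,-2) (C) {$C$};
\path[-] (R) edge (A) (R) edge (B) (A) edge (C) (B) edge (C) (A) edge (B);
\end{tikzpicture}
\\
(a) & (b)\\
\hline
\end{tabular}
\end{center}
\caption{The stimulus example: (a) DAG, and (b) support of the precision matrix.}\label{fig:example}
\end{figure}

Some DAGs do require a quadratic number of queries. If the DAG is a perfect matching, then almost every covariance is zero and the edges can only be found by exhaustive search. This DAG has $n/2$ sources, i.e. nodes without parents. We show that the number $k$ of sources governs the worst case. When the sources are given, the degree is bounded and the parameters are generic, $kn+O(n\log^4 n)$ queries suffice and $\Omega(kn)$ are necessary. We assume nothing about the treewidth, the depth, the causal order of the other variables, or the signs and magnitudes of the coefficients. In particular, any cascade of bounded degree that is driven by a few known stimuli can be learned from a near-linear number of covariances.

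We proceed as follows. Section \ref{sec:preliminaries} defines the model and genericity. Section \ref{sec:closure} shows that ranks of submatrices of $\Sigma$ reveal ancestral sets. Section \ref{sec:extend} develops two ways of extending a known ancestral set. Section \ref{sec:algorithm} combines these tools into the learning algorithm, and Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:sources} weakens the assumption that the sources are given. Section \ref{sec:discussion} discusses related work and limitations. We defer all proofs to Appendix A.

\section{Preliminaries}\label{sec:preliminaries}

Let $G$ be a DAG over a set $V$ of $n\geq 2$ nodes, in which every node is adjacent to at most $d\geq 1$ others. We write $Pa(X)$, $Ch(X)$, $An(X)$ and $De(X)$ for the parents, children, ancestors and descendants of the nodes in $X$. Every node is its own ancestor and descendant, and a directed path may consist of a single node. A path avoids a set if none of its nodes, endpoints included, is in the set. A set $A$ is ancestral if $An(A)=A$. The subgraph induced by $A$ is $G_A$. The set of sources of $G$ is $R$, and $k=|R|$. A v-structure is an induced subgraph $a\ra c\la b$. Two DAGs are Markov equivalent if and only if they have the same adjacencies and v-structures \citep{Verma1990}.

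Each node $v$ carries a random variable
\begin{equation}\label{eq:sem}
X_v=\sum_{a\in Pa(v)}\beta_{v,a}X_a+\epsilon_v,
\end{equation}
where the errors $\epsilon_v\sim\mathcal{N}(0,\omega_v)$ are independent and $\omega_v>0$. The covariance matrix $\Sigma$ is positive definite, and $\Sigma_{X,Y}$ is its submatrix with rows $X$ and columns $Y$. We write $a\ci b\,|\,Z$ for conditional independence. The weight of a directed path is the product of the coefficients of its edges. If $T_{u,j}$ is the total weight of the directed paths from $j$ to $u$, then \citep{Wright1921}
\begin{equation}\label{eq:paths}
X_u=\sum_j T_{u,j}\,\epsilon_j \qquad\text{and}\qquad T_{u,j}=cov(X_u,\epsilon_j)/\omega_j .
\end{equation}
Markov equivalent DAGs yield the same set of covariance matrices. Thus, $\Sigma$ has a representation of the form (\ref{eq:sem}) for every DAG equivalent to $G$, obtained by regressing each node on its parents.

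A trek from $x$ to $y$ is a pair $(P_1,P_2)$ of directed paths that start at the same node and end at $x$ and $y$, respectively. A pair of sets $(C_1,C_2)$ blocks the trek if $P_1$ meets $C_1$ or $P_2$ meets $C_2$. It t-separates $X$ from $Y$ if it blocks every trek from a node in $X$ to a node in $Y$. \citet[Theorem 2.8]{Sullivant2010} prove that
\begin{equation}\label{eq:trek}
\rank\Sigma_{X,Y}\leq\min\{|C_1|+|C_2| : (C_1,C_2)\text{ t-separates $X$ from $Y$}\}
\end{equation}
for all $X,Y\subseteq V$, with equality for all parameter values outside a proper algebraic subset. We call $\Sigma$ generic for $G$ if
\begin{itemize}
\item[(G1)] equality holds in Equation \ref{eq:trek} for all $X,Y\subseteq V$, and
\item[(G2)] for every DAG equivalent to $G$, all $j,u\in V$ and all $N\subseteq V$, the directed paths from $j$ to $u$ that avoid $N$ have non-zero total weight, provided that there is such a path.
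\end{itemize}
Condition G1 is the directed counterpart of the assumption made by \citet{Lugosi2021}. It says that every submatrix has the largest rank that the model allows. Therefore, it implies faithfulness, i.e. the conditional independences are exactly the d-separations in $G$. Neither condition changes when $G$ is replaced by an equivalent DAG.

\begin{lemma}\label{lem:generic}
The matrix $\Sigma$ is generic for Lebesgue almost all values of the coefficients and error variances. If the error variances are fixed and equal, then it is generic for almost all values of the coefficients.
\end{lemma}

A query is a pair of nodes $u,v$, and its answer is the exact value of $\Sigma_{u,v}$. The algorithm knows $V$ and $d$, and it may choose each query after seeing the previous answers. Running time means number of arithmetic operations and comparisons. We assume that $\Sigma$ is generic, except where we say otherwise.

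\section{Closures and Ancestral Sets}\label{sec:closure}

In this section, we show how a few columns of $\Sigma$ split the problem into smaller ones. Given $X,Y\subseteq V$, the closure of $X$ with respect to $Y$ is
\[
Cl_Y(X)=\{v\in V : \Sigma_{v,Y}\text{ is in the row space of }\Sigma_{X,Y}\}.
\]
Once the columns $Y$ have been queried, we can compute the closure of any $X$ without further queries.

\begin{lemma}\label{lem:closure}
The following statements hold.
\begin{itemize}
\item[(i)] If $A$ is ancestral and $X\subseteq A$, then $A\cup Cl_Y(X)$ is ancestral for every $Y\subseteq V$.
\item[(ii)] There is a family $\mathcal{F}$ of at most $2(2n+1)^d\,2^{d^2}$ sets, which depends only on $G$ and $d$, such that $Cl_Y(X)\in\mathcal{F}$ whenever $\rank\Sigma_{X,Y}\leq d$ and one of $X$ and $Y$ includes $R$.
\end{itemize}
\end{lemma}

Part (i) means that a closure is always a valid subproblem, however poorly $Y$ is chosen. A node may lie in the closure of a set that does not include its parents, but then its ancestors outside $A$ lie there too. Part (ii) controls the size of the subproblem. Since $\mathcal{F}$ is small and does not depend on $Y$, a random sample of $O(d\log n+d^2)$ nodes estimates the sizes of all these closures at once, even if $X$ and $Y$ are chosen after seeing the sample.

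\section{Extending a Known Ancestral Set}\label{sec:extend}

In this section, we assume that $R$ is given and that $\Sigma_{R,V}$ has been queried. We say that a set $A$ is solved if it is ancestral, it includes $R$, and all the entries of $\Sigma_{A,A}$ are known. Most of these entries will have been computed rather than queried.

Given $u\notin A$, let $Fr(u)$ denote the frontier of $u$, i.e. the nodes $a\in A$ that have a directed path to $u$ whose other nodes are outside $A$. Let $b_a$ be the total weight of these paths. By Equation \ref{eq:sem}, $X_u-\sum_{a\in Fr(u)}b_aX_a$ is a combination of errors of nodes outside $A$. Thus,
\begin{equation}\label{eq:frontier}
\Sigma_{u,A}=\sum_{a\in Fr(u)}b_a\Sigma_{a,A}.
\end{equation}
The next lemma recovers this row at a cost that depends on the size of the frontier, and only logarithmically on the size of $A$.

\begin{lemma}\label{lem:frontier}
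Let $A$ be solved, $u\notin A$ and $t\geq 1$. With $O(td^2\log n)$ queries, we can either compute $Fr(u)$ and $\Sigma_{u,A}$, or certify that $|Fr(u)|>t$.
\end{lemma}

Closures alone may fail to make progress, e.g. when all the remaining nodes lie below a bottleneck. In that case, we locate a few nodes right after the bottleneck. This relies on the following lemma, which does not need genericity.

\begin{lemma}\label{lem:row}
Let $M$ be a positive definite $p\times p$ matrix with $p\geq 2$, whose inverse has at most $D$ non-zero entries per row. The support of any given row of $M^{-1}$ can be computed with an expected number of $O(D^7p\log^2p)$ queries to $M$.
\end{lemma}

\begin{lemma}\label{lem:step}
Let $A$ be solved, and let $U\subseteq V\setminus A$ be a non-empty set such that $A\cup U$ is ancestral. With an expected number of $O(d^{O(1)}|U|\log^2n)$ queries, we can find a set $Q\subseteq U$ such that $1\leq|Q|\leq d$ and $A\cup Q$ is ancestral.
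\end{lemma}

Applying Lemma \ref{lem:step} until $U$ is exhausted would take a quadratic number of queries. The algorithm in the next section applies it only a logarithmic number of times per subproblem.

\section{Learning Algorithm}\label{sec:algorithm}

In this section, we present the algorithm. It queries $\Sigma_{R,V}$, sets $A=R$, and calls the procedure \textsc{Learn}$(V\setminus R)$ below. The set $A$ is shared by all the calls. A call \textsc{Learn}$(U)$ requires that $A$ is solved and that $A\cup U$ is ancestral, and it ends with the nodes of $U$ moved into $A$. Nodes that a recursive call moves into $A$ are understood to leave $U$. Let
\[
m=\big\lceil 32\ln\big(4(2n+1)^d\,2^{d^2}\big)\big\rceil ,
\]
and note that $m\geq 8d$. The procedure \textsc{Learn}$(U)$ consists of the following steps.
\begin{enumerate}
\item If $|U|\leq m$, then query $\Sigma_{U,U}$, compute $\Sigma_{U,A}$ by Lemma \ref{lem:frontier} with $t=d|U|$, move $U$ into $A$, and return.
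\item Set $U_0=U$ and $L=\emptyset$. Draw a uniformly random subset $S\subseteq U_0$ of size $m$. Query $\Sigma_{S,U_0}$, and compute $\Sigma_{S,A}$ by Lemma \ref{lem:frontier} with $t=d|U_0|$.
\item Repeat while $U\neq\emptyset$:
\begin{enumerate}
\item Add nodes of $A$ to $L$ until the rows of $\Sigma_{L,S}$ are a basis of the row space of $\Sigma_{A,S}$. Query the unknown entries of $\Sigma_{L,U_0}$.
\item Find $N\subseteq A$ with $|N|\leq d$ such that $F=Cl_{L\cup R}(N)$ meets $U$.
\item If $|F\cap S|\leq m/2$, then set $F'=F$. Otherwise, set $F'=Cl_{F\cap S}(A)$.
\item If $|F'\cap U|>3|U_0|/4$, then restart from step 1. Otherwise, call \textsc{Learn}$(F'\cap U)$.
\item If $|F\cap S|>m/2$ and $U\neq\emptyset$, then find $Q$ by Lemma \ref{lem:step} and call \textsc{Learn}$(Q)$.
\end{enumerate}
\end{enumerate}

The closures are only evaluated on $A\cup U$, where the entries involved are known. The two cases in step 3c work as follows. If $F$ contains at most half of the sample, then it is likely to be small enough for recursion. Otherwise, most of the sample depends on $A$ through a bottleneck of size at most $d$. We then use these sampled nodes as columns, so that $F'$ collects the nodes that reveal nothing new about them. After $F'$ is solved, any further node raises the rank of $\Sigma_{A,S}$. This rank is at most $m$, and so step 3e is rarely needed.

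\begin{theorem}\label{the:main}
Let $G$ be a DAG with $n$ nodes, degree at most $d$ and $k$ sources, and let $\Sigma$ be generic for $G$. Given the sources, the algorithm above computes $\Sigma$, and hence the Markov equivalence class of $G$. Its output is always correct. Its expected number of queries is
\[
kn+O\big(d^{O(1)}\,n\log^4n\big),
\]
and its expected running time is $n^{O(d^2)}$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

In this section, we show that the term $kn$ in Theorem \ref{the:main} is unavoidable. The lower bound holds even for recovering the adjacencies of connected DAGs.

\begin{theorem}\label{the:lower}
Let $15\leq k\leq n/3$. Consider a randomized algorithm that is given the sources, and that finds the adjacencies with probability at least $2/3$ for every connected DAG with $n$ nodes, $k$ sources, degree at most three and generic covariance matrix. Then, its expected number of queries is at least $kn/1500$ on some such input.
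\end{theorem}

For fixed $d\geq 3$ and $k$ in this range, Theorem \ref{the:main} is thus optimal up to a polylogarithmic factor. It is optimal up to a constant factor when $k\geq\log^4n$. The next theorem shows that neither genericity nor the degree bound can be dropped.

\begin{theorem}\label{the:necessary}
Assume that there is a single source and that it is given. Computing $\Sigma$ with probability at least $2/3$ requires $\Omega(n^2)$ expected queries (i) for DAGs of degree at most four if $\Sigma$ need not be generic, and (ii) for generic $\Sigma$ if the degree is unrestricted.
\end{theorem}

\section{Unknown Sources}\label{sec:sources}

In this section, we consider two situations in which the sources are not given. In the first, we only have a list of variables that may be exogenous. The list need not be ancestral.

\begin{corollary}\label{cor:list}
Let $\Sigma$ be generic for $G$. Given any $h$ nodes that include all the sources, we can compute $\Sigma$ and the Markov equivalence class of $G$ with $O(d^{O(1)}hn\log^5n)$ queries, with probability at least $1-1/n$.
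\end{corollary}

In the second situation, the errors have equal variance. \citet{Peters2014} prove that $\Sigma$ then determines $G$ itself. No side information is needed in this case.

\begin{corollary}\label{cor:equal}
Let the error variances be equal and unknown, and let $\Sigma$ be generic for $G$. Given only $V$ and $d$, we can compute $G$ and its parameters with an expected number of $kn+O(d^{O(1)}n\log^4n)$ queries.
\end{corollary}

\section{Discussion}\label{sec:discussion}

We have determined, up to a polylogarithmic factor, the number of covariance queries needed to learn a generic Gaussian DAG of bounded degree whose sources are given. The algorithm only uses second moments, and so it also applies to linear models with non-Gaussian errors.

The closest earlier work is that of \citet{Lugosi2021}, from which we take the query model and the use of ranks to detect small separators. Their recursion needs balanced separators of bounded size, hence the bound on the treewidth. Ours needs only that each node has few parents. Estimating the sizes of sets cut off by few nodes from a small sample goes back to \citet{Kleinberg2000} and \citet{Feige2006}. Growing an ancestral set is a common strategy in causal discovery, e.g. see \citet{Chen2019} and \citet{Shiragur2024}, although these algorithms examine all pairs of variables. The search in Lemma \ref{lem:frontier} is a form of binary search in a DAG, as studied by \citet{Tao2019}, and Lemma \ref{lem:row} uses the halving principle of \citet{Littlestone1988}. Other oracles have been considered too. \citet{Bello2018} learn causal networks from path queries, which require interventions. \citet{Bennett2025} study effective resistance queries, which concern undirected graphs.

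Our results have three limitations. First, the oracle is exact. We give no finite sample guarantee, and the ranks that we test may be sensitive to noise. Second, the running time is polynomial for fixed $d$, whereas \citet{Lugosi2021} achieve near-linear time for their class. Third, we do not know whether a near-linear number of queries suffices for DAGs with few sources when the error variances are arbitrary and nothing is known about which nodes are the sources.

\section*{Appendix A: Proofs}

We use the following observation several times. Let $A$ be ancestral, and let $H$ be a DAG equivalent to $G_A$. Replacing $G_A$ with $H$ in $G$ gives a DAG $G'$ in which $A$ is ancestral. It has the same adjacencies and v-structures as $G$, and so it is equivalent to $G$. The nodes outside $A$ keep their parents and coefficients.

\begin{proof}[Proof of Lemma \ref{lem:generic}]
Condition G1 holds almost everywhere by the theorem of \citet{Sullivant2010}. For G2, fix an equivalent DAG $G'$ and one of the path sums in question. It is a non-zero polynomial in the coefficients of $G'$, because different paths give different monomials. These coefficients are rational functions of $\Sigma$, and hence of the parameters of $G$. They take all possible values as the latter vary, because the two DAGs yield the same covariance matrices. So, the path sum is a non-zero rational function of the parameters of $G$. There are finitely many such sums, which proves the first statement.

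Rescaling the variables preserves ranks and multiplies each path sum by a non-zero constant. We can thus rescale a generic model into a generic one whose error variances all equal the prescribed value. Therefore, the minors that witness G1 for this model and the path sums in G2 are non-zero rational functions of the coefficients when the error variances are fixed at that value. This proves the second statement.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:closure}]
Let $F=Cl_Y(X)$ and $\rho=\rank\Sigma_{X,Y}=\rank\Sigma_{F,Y}$. By G1, some pair $(C_1,C_2)$ with $|C_1|+|C_2|=\rho$ t-separates $F$ from $Y$. If it t-separates a node $v$ from $Y$, then $\rank\Sigma_{F\cup\{v\},Y}\leq\rho$ by Equation \ref{eq:trek}, and so $v\in F$. Thus,
\begin{equation}\label{eq:closure}
F=\{v\in V : (C_1,C_2)\text{ t-separates $v$ from $Y$}\}.
\end{equation}

We start with (i). The first path of any trek from $X$ to $Y$ lies in $A$. So, $(C_1\cap A,C_2)$ t-separates $X$ from $Y$. Since $\rank\Sigma_{X,Y}=\rho$, Equation \ref{eq:trek} forces $C_1\subseteq A$. Let $v\in F\setminus A$ and $p\in Pa(v)$. An unblocked trek from $p$ to $Y$ could be extended with the edge $p\ra v$ into a trek from $v$ to $Y$, which would be unblocked because $v\notin C_1$. So, $p\in F$ by Equation \ref{eq:closure}. This proves (i).

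We now turn to (ii). Given $J\subseteq V$, let $Re(J)$ be the set of nodes that are reached from $J$ by a directed path that avoids $C_1$. Let $Z$ be the set of nodes that have a directed path to $Y$ that avoids $C_2$. By Equation \ref{eq:closure}, $V\setminus F=Re(Z)$. Let
\[
Z_0=Z\cap\big(R\cup Ch(C_1\cup C_2)\big).
\]
Consider a node $j\in Z\setminus C_1$ that is not in $Z_0$. It has a parent, and this parent is outside $C_1\cup C_2$. So, the parent is in $Z\setminus C_1$ too. Repeating this argument, we arrive at a node of $Z_0$ that has a directed path to $j$ that avoids $C_1$. Hence, $Re(Z)=Re(Z_0)$.

If $R\subseteq Y$, then $Z\cap R=R\setminus C_2$. If $R\subseteq X$, then $R\subseteq F$ and so $Z\cap R\subseteq C_1$, which implies that the sources contribute nothing to $Re(Z_0)$. Therefore, $F$ is determined by which of these two cases holds, by the pair $(C_1,C_2)$, and by a subset of $Ch(C_1\cup C_2)$. Since $\rho\leq d$, there are at most $(2n+1)^d$ pairs, and at most $2^{d^2}$ subsets for each.
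\end{proof}

The proof of Lemma \ref{lem:frontier} needs the following search procedure.

\begin{lemma}\label{lem:search}
Let $H$ be a known DAG with at most $n$ nodes and degree at most $d$. Let $Z$ be an unknown ancestral set of $H$, and let a node $x\in Z$ be given. With $O(d\log n)$ tests of membership in $Z$, we can find a node of $Z$ that has no other descendant in $Z$.
\end{lemma}

\begin{proof}
We maintain a node $x\in Z$ and a set $W$ such that $Z\cap De(x)\subseteq W\subseteq De(x)$. Initially, $W=De(x)$. In each round, let $y$ be the last node of $W$ in a topological order such that $|De(y)\cap W|>|W|/2$. It exists because $x$ satisfies the inequality. Test $y$. If $y\notin Z$, then $De(y)\cap Z=\emptyset$, and we remove $De(y)$ from $W$. If $y\in Z$, then test the children of $y$. If none is in $Z$, then $y$ is the required node, because $Z$ is ancestral. If a child $c$ is in $Z$, then $c\in W$, and we replace $x$ with $c$ and $W$ with $W\cap De(c)$. By the choice of $y$, every round that does not end the search at least halves $W$.
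\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frontier}]
We first orient $G_A$ without making queries. By faithfulness, the PC algorithm \citep{Spirtes2000} finds the adjacencies and v-structures of $G_A$ from $\Sigma_{A,A}$ in time $n^{O(d)}$. Orient the v-structures, and orient the edges at $R$ away from $R$. The algorithm of \citet{Dor1992} extends a partially directed graph in polynomial time to a DAG with the same v-structures, whenever such an extension exists. Here $G_A$ is one. We thus obtain a DAG $H$ that is equivalent to $G_A$ and in which the nodes of $R$ are sources. There are no other sources in $H$, because different sources are uncorrelated whereas every node is correlated with some node of $R$.

Let $G'$ be the result of replacing $G_A$ with $H$. In the rest of the proof, paths, errors and the matrix $T$ refer to $G'$. The set $Fr(u)$ and the weights $b_a$ are the same in $G$ and $G'$. The parameters of $H$ and the matrix $T_{A,A}$ can be computed from $\Sigma_{A,A}$. For $j\in A$, the error $\epsilon_j$ is a known combination of at most $d+1$ variables. By Equation \ref{eq:paths}, we can thus obtain $T_{u,j}$ with $d+1$ queries, and with none if $j\in R$.

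We find the nodes of $Fr(u)$ one at a time. Let $N$ be the set of those found so far, which is initially empty. We maintain that $b_a$ is known for all $a\in N$, and that $N$ is disjoint from $Z=An(Fr(u)\setminus N)$. For $j\in A$, let
\begin{equation}\label{eq:residual}
r_j=T_{u,j}-\sum_{a\in N}b_aT_{a,j}=\sum_{a\in Fr(u)\setminus N}b_aT_{a,j}.
\end{equation}
The second equality follows by splitting each path from $j$ to $u$ at its last node in $A$. If $j\notin Z$, then $r_j=0$. Assume that $j\in Z$. Then, $r_j$ is the total weight of the paths from $j$ to $u$ whose last node in $A$ is not in $N$, and there is at least one such path. These are exactly the paths from $j$ to $u$ that avoid $N$, because $N\cap Z=\emptyset$. So, $r_j\neq 0$ by G2. We can therefore test membership in $Z$ with $d+1$ queries.

Test first all the nodes of $R$, which needs no query. If none is in $Z$, then $N=Fr(u)$, and Equation \ref{eq:frontier} gives $\Sigma_{u,A}$. Otherwise, Lemma \ref{lem:search} finds with $O(d^2\log n)$ queries a node $a\in Z$ that has no other descendant in $Z$. Then, $a\in Fr(u)\setminus N$, and $b_a=r_a$ by Equation \ref{eq:residual}. Adding $a$ to $N$ preserves both invariants. We stop if $|N|$ exceeds $t$.
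\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:row}]
Let $K=M^{-1}$, let $v$ be the given index, and let $w^*=Ke_v/K_{v,v}$ where $e_v$ is the $v$-th unit vector. Note that $w^*$ is the only vector $w$ such that $w_v=1$ and $(Mw)_s=0$ for all $s\neq v$.

We maintain a set $J$ of indices different from $v$ whose rows in $M$ have been queried. Initially, $J=\emptyset$. Among the vectors $w$ such that $w_v=1$ and $(Mw)_s=0$ for all $s\in J$, we call candidates those whose support has the smallest size $\sigma$. Since $w^*$ satisfies the constraints, $\sigma\leq D$. Different candidates have different supports because, otherwise, the line through two of them would contain a solution with smaller support. So, there are at most $p^D$ candidates, and we can list them by solving a linear system for each possible support.

We say that $s\neq v$ refutes $w$ if $(Mw)_s\neq 0$. Let $B$ be the union of the supports of the rows $a$ of $K$ such that $K_{a,v}\neq 0$. Then, $|B|\leq D^2$. We claim that every candidate $w\neq w^*$ is refuted by some index in $B$. Assume that no index in $B$ refutes $w$. For every $a$ such that $K_{a,v}\neq 0$, we then have that
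\[
w_a=\sum_sK_{a,s}(Mw)_s=K_{a,v}(Mw)_v.
\]
Taking $a=v$ gives $(Mw)_v=1/K_{v,v}$. So, $w$ agrees with $w^*$ on the support of $w^*$. The support of $w$ is no larger than that of $w^*$, and so $w=w^*$. This proves the claim.

The algorithm works in rounds. In each round, it draws $q=\lceil 6D^2\ln(2p)\rceil$ candidates independently and uniformly, and it computes $Mw$ for each of them. If one of them is $w^*$, then it stops. Otherwise, it adds to $J$ an index that refutes the largest number of the candidates drawn. By the claim, this number is at least $q/D^2$. A round takes at most $(qD+1)p$ queries.

By the Chernoff bound, an index that refutes less than a fraction $1/(2D^2)$ of all the candidates refutes $q/D^2$ or more of those drawn with probability at most $e^{-q/(6D^2)}\leq 1/(2p)$. So, with probability at least $1/2$, a round either stops or eliminates at least a fraction $1/(2D^2)$ of the candidates. As $J$ grows, $\sigma$ cannot decrease, and no new candidate appears while $\sigma$ is unchanged. There are thus $O(D^3\log p)$ such eliminations for each of the at most $D$ values of $\sigma$. The expected number of rounds is $O(D^4\log p)$, which gives the result.
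\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Apply Lemma \ref{lem:frontier} with $t=d$ to every node of $U$. The first node of $U$ in a topological order has all its parents in $A$, and so its frontier has size at most $d$. Let $N$ be any frontier found that has size at most $d$. Let
\[
U'=\{u\in U : Fr(u)\subseteq N\}\qquad\text{and}\qquad W=N\cup U'.
\]
The set $U'$ is non-empty, and we know it. Let $u\in U'$ and $p\in Pa(u)$. If $p\in A$, then $p\in Fr(u)$. If $p\in U$, then $Fr(p)\subseteq Fr(u)$. Hence, $Pa(U')\subseteq W$.

The errors of the nodes in $U'$ are independent of the variables in $N$. So, the density of $W$ is the product of the density of $N$ and the conditional densities of the nodes in $U'$ given their parents. Consequently, an off-diagonal entry of $(\Sigma_{W,W})^{-1}$ is zero unless its two nodes are both in $N$, are adjacent, or have a common child in $W$. Each row has thus at most $D=d^2+d+1$ non-zero entries. For $x\in W$, let $Mb(x)$ be the support of the row $x$, without $x$ itself. By faithfulness, $Mb(x)$ contains every node of $W$ that is adjacent to $x$ or has a common child in $W$ with $x$.

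Use Lemma \ref{lem:row} to compute $Mb(a)$ for all $a\in N$, and $Mb(p)$ for all $p$ in these sets. This takes at most $dD$ applications to a matrix of order at most $|U|+d$. Then, query all the covariances among the at most $dD^2$ nodes involved. These decide all the independences used below.

Fix $a\in N$, and let
\begin{gather*}
Y_a=Ch(a)\cap U',\qquad P_a=(Mb(a)\cap U')\setminus Y_a,\\
Q_a=\{y\in Y_a : An(y)\cap U\subseteq Y_a\}.
\end{gather*}
The set $A\cup Q_a$ is ancestral, and $|Q_a|\leq d$. The first node of $U'$ in a topological order is not a source, and all its parents are in $N$. It belongs to $Q_a$ for each of its parents $a$. So, some $Q_a$ is non-empty, and it only remains to show that we can compute these sets.

First, let $p\in Mb(a)\cap U'$. If $p\in Y_a$, then no set makes $a$ and $p$ independent. If $p\in P_a$, then $a$ is neither a parent nor a descendant of $p$, and so $a\ci p\,|\,Pa(p)$ where $Pa(p)\subseteq Mb(p)\setminus\{a\}$. We can thus compute $Y_a$ and $P_a$ by trying all the subsets of $Mb(p)\setminus\{a\}$.

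Second, we claim that a node $y\in Y_a$ is in $Q_a$ if and only if for every $p\in P_a$ there is a set $Z\subseteq Mb(p)\setminus\{a\}$ such that $a\ci p\,|\,Z\cup\{y\}$. If $y\in Q_a$, then neither $a$ nor $y$ is a descendant of any $p\in P_a$, and so $Z=Pa(p)$ has the required property. If $y\notin Q_a$, then there is a directed path from $U\setminus Y_a$ to $y$, and this path lies in $U'$. Let $p$ be its last node outside $Y_a$, and let $z$ be the next node. Then, $a\ra z\la p$ is in $G$, which implies that $p\in P_a$. Since $y\in De(z)$, the path $a\ra z\la p$ is open given any set that contains $y$. By faithfulness, no set $Z$ has the required property for this $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}]
We start with correctness. The requirements of \textsc{Learn} hold in the initial call. Assume that they hold in some call. Then, every node in the frontier of $u\in U$ has a child in $U$, and so $|Fr(u)|\leq d|U|$. Therefore, Lemma \ref{lem:frontier} returns the rows requested in steps 1 and 2. Nodes enter $A$ only in step 1, and that step leaves $A$ solved.

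Consider step 3. The nodes that have entered $A$ since step 2 belong to $U_0$, and so $\Sigma_{A\cup U,S}$ is known. After step 3a, so is $\Sigma_{A\cup U,L\cup R}$. Let $v$ be the first node of $U$ in a topological order. Then, $Pa(v)\subseteq A$, and $\epsilon_v$ is independent of the variables in $L\cup R\subseteq A$. So, $v\in Cl_{L\cup R}(Pa(v))$ by Equation \ref{eq:sem}, which shows that step 3b succeeds. In either case of step 3c, $A\cup F'$ is ancestral by Lemma \ref{lem:closure} (i). Hence, so is its intersection $A\cup(F'\cap U)$ with $A\cup U$. The call in step 3d thus meets the requirements. So does the call in step 3e by Lemma \ref{lem:step}. Every iteration of step 3 that does not restart removes at least one node from $U$. When the initial call returns, $V$ is solved, and the PC algorithm gives the equivalence class.

Next, we bound the probability of a restart. We say that the sample $S$ is good if every $E\in\mathcal{F}$ with $|E\cap U_0|>3|U_0|/4$ satisfies $|E\cap S|>5m/8$. By the inequality of \citet{Hoeffding1963} for sampling without replacement, $S$ fails to be good with probability at most $|\mathcal{F}|e^{-m/32}\leq 1/2$. We show that $F'\in\mathcal{F}$ and $|F'\cap S|\leq 5m/8$ always hold, which implies that a good sample causes no restart. If $|F\cap S|\leq m/2$, then this follows from Lemma \ref{lem:closure} (ii), because $|N|\leq d$ and the columns include $R$. Otherwise, let $S'=F\cap S$. By step 3a and the fact that $S'\subseteq F$,
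\[
\rank\Sigma_{A,S'}=\rank\Sigma_{L,S'}\leq\rank\Sigma_{S',L\cup R}\leq|N|\leq d.
\]
Since $R\subseteq A$, Lemma \ref{lem:closure} (ii) gives $F'=Cl_{S'}(A)\in\mathcal{F}$. Moreover, the rows of $\Sigma_{S',S'}$ are linearly independent, and so $|F'\cap S'|\leq d$. Therefore, $|F'\cap S|\leq m/2+d\leq 5m/8$.

We now count the queries made between step 1 and the next restart or return, excluding recursive calls. Let $\nu$ be the size of $U$ at the start of the call. Steps 1 and 2 take $O(md^3\nu\log n)$ queries. Since $L$ only grows and $|L|\leq m$, all the executions of step 3a take at most $m\nu$ queries together. Steps 3b and 3c take none.

Consider an execution of step 3e that applies Lemma \ref{lem:step}, and let $S'=F\cap S$. The preceding step 3d has not changed the row space of $\Sigma_{A,S'}$, because it has only added nodes of $F'$ to $A$. It has also removed all the nodes of $F'$ from $U$. So, for every $v\in Q$, the row $\Sigma_{v,S'}$ is outside the row space of $\Sigma_{A,S'}$. Then, $\Sigma_{v,S}$ is outside the row space of $\Sigma_{A,S}$. Moving $Q$ into $A$ thus increases $\rank\Sigma_{A,S}$, which is at most $m$. Hence, Lemma \ref{lem:step} is applied at most $m$ times per sample.

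Each execution of step 1 is the last one of the call with probability at least $1/2$, whatever happened before. Since $m=O(d^2\log n)$, the call makes an expected number of $O(d^{O(1)}\nu\log^3n)$ queries, excluding recursive calls. These recursive calls are on disjoint subsets of $U$ of size at most $3\nu/4$. For step 3d, this is enforced by the test there. For step 3e, it follows from $|Q|\leq d$ and $\nu>m\geq 8d$. So, the recursion has depth $O(\log n)$, and the sets at each depth are disjoint. Adding the $kn$ queries for $\Sigma_{R,V}$ gives the bound.

Finally, all the operations take polynomial time, except for the PC algorithm, the enumeration of the sets $N$ in step 3b, and the enumerations in Lemmas \ref{lem:row} and \ref{lem:step}. These take time $n^{O(d^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:lower}]
Let $\ell=\lfloor n/k\rfloor-2$, and note that $\ell\geq n/(4k)$. Let $G_0$ be the DAG that consists of the paths $r_c\ra x_{1,c}\ra\cdots\ra x_{\ell,c}$ for $1\leq c\leq k$, the v-structures $r_c\ra y_c\la r_{c+1}$ for $1\leq c<k$, and a directed path that starts at $y_1$ and visits the remaining nodes. This DAG is connected, and it has $k$ sources and degree at most three. Fix a generic covariance matrix for $G_0$, and rescale it to have unit diagonal. We call $\{x_{i,1},\ldots,x_{i,k}\}$ the $i$-th layer. Generate an input by relabeling each layer $i$ with an independent uniformly random permutation, where $\pi_i(u)=c$ means that the label $u$ is given to $x_{i,c}$. The adjacencies determine all the permutations.

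Assume that the algorithm makes at most $q$ expected queries on every input. Each query involves at most two layers. So, some layer $i$ is involved in at most $2q/\ell$ queries in expectation. By Markov's inequality, with probability at least $2/3-1/6=1/2$, the algorithm succeeds and makes at most $12q/\ell$ queries that involve the layer $i$.

Reveal all the permutations except $\pi_i$. A query with both nodes in the layer $i$, or with none, has a known answer. Any node outside the layer $i$ is correlated with $x_{i,c}$ for at most two values of $c$. So, any other query can be answered with two tests of the form ``is $\pi_i(u)=c$?''. Fix now the other permutations and the random choices of the algorithm in the best possible way. We obtain a deterministic strategy that identifies at least $k!/2$ permutations with at most $t=\max\{k,\lfloor 24q/\ell\rfloor\}$ tests.

We can assume that no test is repeated, and so at most $k$ tests are positive. The positions of the positive answers determine the output. Hence,
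\[
\frac12\Big(\frac{k}{e}\Big)^k\leq\frac{k!}{2}\leq\sum_{j=0}^k\binom{t}{j}\leq\Big(\frac{et}{k}\Big)^k ,
\]
which gives $t\geq k^2/(2e^2)$. This exceeds $k$ because $k\geq 15$. Therefore, $24q/\ell\geq k^2/(2e^2)$, and so $q\geq kn/(192e^2)\geq kn/1500$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:necessary}]
Consider a model over a tree that is directed away from its root and has $\Omega(n)$ leaves. Let $u$ and $v$ be two leaves, and let $p$ be the parent of $u$. For a small $t\neq 0$, add the term $t\epsilon_u=t(X_u-\beta_{u,p}X_p)$ to the equation of $v$, and decrease $\omega_v$ by $t^2\omega_u$. The result is a model over the DAG in which $u$ and $p$ are also parents of $v$. In the tree, $\epsilon_u$ is correlated with no variable except $X_u$. So, the only covariance that changes is that of $u$ and $v$.

Run an algorithm on the tree. To tell the tree from this variant with success probability $2/3$ on both, it must query the pair $u,v$ with probability at least $1/3$. Summing over the pairs of leaves gives $\Omega(n^2)$ expected queries.

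For (i), take a binary tree. For (ii), take a star. Then, each variant is a model over the star with the additional edge $u\ra v$, and its parameters are a diffeomorphic function of $t$ and the parameters of the star. By Lemma \ref{lem:generic}, the star and all its variants are generic for almost every choice with $t$ small.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:list}]
Query the columns of the $h$ given nodes. By faithfulness, the support of the column $x$ is the union of $De(r)$ over the sources $r\in An(x)$. So, the inclusion minimal supports among these columns are exactly the sets $De(r)$ with $r\in R$. We can thus compute the sets
\[
E_r=De(r)\setminus De(R\setminus\{r\}).
\]
They are disjoint and ancestral, and $G_{E_r}$ has $r$ as its only source. The matrix $\Sigma_{E_r,E_r}$ is generic for $G_{E_r}$. This follows from the observation at the beginning of this appendix, and the fact that treks and directed paths that end in an ancestral set stay in it.

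For each given node $x\in E_r$, run the algorithm in Theorem \ref{the:main} on $E_r$ as if $x$ were the only source. Stop the run if some step cannot be carried out, or if it exceeds twice the bound on the expected number of queries. Repeat the run $\lceil\log_2(2n^2)\rceil$ times. Each run with $x=r$ returns $\Sigma_{E_r,E_r}$ with probability at least $1/2$. So, with probability at least $1-1/(2n)$, this matrix is among the outputs for every $r$. While two outputs for $E_r$ differ, query an entry where they do and discard the outputs that disagree with the answer. Only the correct matrix remains.

Now, compute a DAG equivalent to $G_{E_r}$ for each $r$. It has a single source, because all the variables in $E_r$ are correlated. Substituting these DAGs into $G$ gives an equivalent DAG whose at most $h$ sources we know. Apply Theorem \ref{the:main} to it, with the same stopping rule and number of repetitions. This fails with probability at most $1/(2n)$, and the total number of queries is as stated.
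\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:equal}]
Let $\omega$ be the common error variance. A source has variance $\omega$. Any other node has variance $\omega$ plus the variance of a non-zero combination of its parents, which is positive. So, the $n$ diagonal entries of $\Sigma$ reveal $R$, and Theorem \ref{the:main} gives $\Sigma$. Under equal error variances and non-zero coefficients, $\Sigma$ determines $G$ \citep{Peters2014}, and the algorithm of \citet{Chen2019} computes it. The parameters follow by regression.
\end{proof}

\end{document}
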